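# Slow Escape from Saddle Points in the Multipass Incremental SVD

Claude

*Autonomous unpublished manuscript*

## Abstract

The multipass incremental SVD of Baker, Gallivan and Van Dooren approximates the dominant rank-$k$ SVD of a matrix $A$ with $n$ columns by sweeping repeatedly through $f$ blocks of search directions. Its rate of convergence has been analyzed near the solution. This paper considers the number of passes needed to get there. For the Householder directions proposed with the method, and blocks of width at least $k$, we construct matrices on which a random start is trapped, with high probability, in a subspace orthogonal to the dominant one. For rank one and single-column updates, the difficulty survives perturbation. For any fixed gap, there is a ball of matrices $A^TA$, with radius of order $n^{-5}$, on which a random start needs $\Omega(n\log n)$ passes with any prescribed probability below one. We then prove an upper bound for arbitrary orthogonal search directions, assuming that the initial estimate of $\sigma_k$ exceeds $\sigma_{k+1}$. It is governed by $f/(g(1+g))$, where $g$ is the relative gap. For $f$ large compared with $(1+g)^2$ and initial estimates close to $\sigma_{k+1}$, the bound is attained within a factor $O(\log 2k)$.

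*Keywords:* singular value decomposition, incremental SVD, saddle points, pass complexity, lower bounds

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$, $m\ge n$, have singular values $\sigma_1\ge\dots\ge\sigma_n$, with $\sigma_k>\sigma_{k+1}$. Principal component analysis and the proper orthogonal decomposition require only the first $k$ singular triplets, which form the *dominant SVD* of $A$. *Low-rank incremental methods* [2, 3, 4] estimate these triplets by reading $A$ one block of columns at a time and truncating to rank $k$ after each block. They use $O(mnk)$ flops, compared with $O(mn^2)$ for a full SVD.

Baker, Gallivan and Van Dooren [1] recognized this procedure as an ascent method for the Rayleigh quotient of $A^TA$, and used that observation to restart it. They show that the resulting *Multipass IncSVD* converges to singular subspaces, and they bound its rate near the dominant ones. The other singular subspaces include saddle points of the Rayleigh quotient. It is argued informally in [1, Section 4.2] that these are harmless, because they are unstable and a random start should usually avoid them. The argument invites comparison with the power method, which for a fixed gap needs only $O(\log n)$ steps from a random start [5].

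This paper shows that no comparable guarantee holds for the Multipass IncSVD with the Householder search directions of [1]. Theorem 1 gives matrices on which a random start lands exactly on a saddle point. Theorem 2, for rank one and single-column updates, gives an open set of matrices on which a random start stalls for $\Omega(n\log n)$ passes. For dense $A$ this costs more than a full SVD. One such set is centered at a matrix with squared singular values
$$\tfrac98,\ 1,\ \dots,\ 1,\ 0 .$$
If the last value were also $1$, a single pass would give the exact answer.

We then determine how slow the escape can be. Write $\hat\sigma_i$ for the current singular value estimates. We say that the iteration has *closed half the gap* when
$$\sum_{i=1}^k(\sigma_i^2-\hat\sigma_i^2)\le\tfrac12(\sigma_k^2-\sigma_{k+1}^2).\tag{1}$$
Suppose that $\sigma_{k+1}>\sigma_n$ and that initially $\hat\sigma_k>\sigma_{k+1}$. Using this initial estimate, define
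$$g=\frac{\sigma_k^2-\sigma_{k+1}^2}{\sigma_{k+1}^2-\sigma_n^2},\qquad 
\Lambda=\log\frac{\sigma_1^2-\sigma_{k+1}^2}{\hat\sigma_k^2-\sigma_{k+1}^2}.\tag{2}$$
Let $k$ be fixed, let the number of blocks $f$ exceed a large constant times $(1+g)^2$, and let $\Lambda$ be sufficiently large. Theorems 3 and 4 show that the worst-case number of passes needed to reach (1) is then
$$\Theta\!\left(\frac{f}{g(1+g)}\,\Lambda\right).$$
The upper bound holds for every choice of orthogonal search directions. All results concern the nonlinear iteration itself.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The letters $c$ and $K$ denote small and large positive absolute constants, which may change between occurrences. Numbered constants are fixed.

## 2. The Multipass Incremental SVD

This section recalls the method. Section 2.1 states the iteration, Section 2.2 describes its search directions, and Section 2.3 reviews related results.

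### 2.1. The Iteration

Let $C=A^TA$. As shown in [1, Section 3], the right bases computed by the incremental SVD are determined by $C$ through a sequence of Rayleigh–Ritz steps. We use the word *pass* for one iteration of [1, Algorithm 2], which takes the following form.

**Algorithm 1** One pass of the Multipass IncSVD.

> **Input:** $V\in\mathbb R^{n\times k}$ with orthonormal columns.
>
> 1. Choose an orthogonal matrix $D=[D_1\ \cdots\ D_f]$ with $D_1=V$ up to column signs. Set $X_1=V$.
> 2. For $j=2,\dots,f$, let $X_j$ be an orthonormal basis of a dominant $k$-dimensional Ritz subspace of $C$ in $\operatorname{colspan}[X_{j-1}\ D_j]$.
>
> **Output:** $X_f$.

The basis after $t$ passes is denoted by $V^{(t)}$, and the estimates $\hat\sigma_i$ are the singular values of $AV^{(t)}$. Ties in step 2 may be broken arbitrarily. Note that $D_j^TX_{j-1}=0$, and that each retained Ritz value is non-decreasing, by interlacing.

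Adding a multiple of the identity to $C$ does not change the iterates. Our examples can therefore be made well conditioned, and they can be realized with any $m\ge n$.

### 2.2. Householder Search Directions

To keep the cost of a pass at $O(mnk)$, the authors of [1] take $D=H_1\cdots H_k$, the orthogonal factor in a Householder QR factorization of $V$. We call these the *Householder directions*. When all later blocks have width $l$, we have $n=k+(f-1)l$.

The signs in the reflectors are arbitrary in Theorem 1. In Theorems 2 and 4 we use the usual choice, which avoids cancellation. For $k=l=1$, normalize the input $v$ so that its first entry $v_1$ is non-negative. This choice then gives
$$D_j=e_j-\frac{v_j}{1+v_1}(v+e_1),\qquad j=2,\dots,n.\tag{3}$$

### 2.3. Previous Work

In [4], Chahlaoui, Gallivan and Van Dooren bound the error of one pass in terms of the discarded data. In [6], Ghashami *et al.* discuss the failure of one pass on adversarial data. In the other direction, Zha and Zhang [7] show that truncated updating loses nothing when $C$ is a low-rank matrix plus a shift. This is the case $\sigma_{k+1}=\sigma_n$ singled out in [1]. These results do not address restarts from a random subspace.

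In [8], Ruhe analyzes relaxation methods for eigenvalue problems through their relation to Gauss–Seidel and SOR. For positive definite or semidefinite systems, slow examples for these iterations are due to Oswald [9], Oswald and Zhou [10], and Sun and Ye [11]. Section 4 borrows an idea from the example in [10]: successive projections onto slowly turning hyperplanes nearly preserve length. We apply it to an indefinite form, where it suppresses the growth of an unstable component.

In [12], Lee *et al.* prove that coordinate gradient descent with suitably small steps avoids strict saddles from almost every start. Li, Lu and Wang [13] obtain such a result for the leading eigenvalue problem. Theorem 1 shows that the analogous statement fails for Algorithm 1. The closest quantitative result known to us is due to Chen, Li and Lu [14, Proposition 4.1]. They show that a sweep of coordinate gradient steps multiplies a negative value of an indefinite quadratic by at least $1+\delta$. With the step sizes and spectral bounds fixed, their proof gives $\delta$ of order $n^{-3}$. In [15], Du *et al.* construct nonconvex functions with many saddles on which gradient descent is exponentially slow. The objective here is only a Rayleigh quotient, and the delay occurs at a single critical value.

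## 3. Convergence to a Subordinate Subspace

The Householder matrix $D$ differs from the identity by a matrix of rank $k$. Consequently, the span of its first two blocks contains many vectors supported on the first $k+l$ coordinates, however $V$ is chosen. The first step of a pass can therefore discard all the information that a random start has about the remaining coordinates.

**Theorem 1.** *Let $k\le l$, $n=k+(f-1)l$ and $1<\kappa\le c\sqrt f$. There is a matrix with $\sigma_1=\dots=\sigma_k=\kappa$ and $\sigma_{k+1}=1$ having the following property. Run Algorithm 1 with Householder directions from a uniformly random orthonormal $V^{(0)}$. With probability at least $1-Ke^{-cn/\kappa^2}$, every $V^{(t)}$, $t\ge1$, spans a right singular subspace with singular value $1$. In particular, it is orthogonal to the dominant subspace.*

*Proof.* Partition $I_n=[E_1\ \cdots\ E_f]$ conformally with $D$, and let $\mathcal E=\operatorname{colspan}[E_1\ E_2]$. Define
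$$U=\frac1{\sqrt{f-2}}\sum_{j=3}^fE_j\begin{bmatrix}I_k\\0\end{bmatrix},\qquad A=E_1E_1^T+E_2E_2^T+\kappa UU^T .$$
For small $c$ we have $\|AE_j\|=\kappa/\sqrt{f-2}\le\frac12$ when $j\ge3$. We first show that the conclusion holds whenever $V=V^{(0)}$ satisfies
$$\|AV\|\le\tfrac12,\qquad \|E_j^TV\|\le\tfrac18\quad(j\ge3).\tag{4}$$

Change column signs so that $DE_1=-V$, and put $Y=V+E_1=(I-D)E_1$. Since $\|E_1^TV\|\le\|AV\|\le\frac12$, the matrix $T=(Y^TE_1)^{-1}$ exists and $\|T\|\le2$. The matrix $I-D$ is normal and has rank at most $k$, so its row and column spaces both equal $\operatorname{colspan}Y$. Hence $I-D=YTY^T$, and
$$D_j=E_j-(V+E_1)TV^TE_j\qquad(j\ge2).\tag{5}$$

It follows that $\operatorname{colspan}[V\ D_2]=\operatorname{colspan}[V\ Z]$, where $Z=E_2-E_1TV^TE_2$ has rank $l$ and columns in $\mathcal E$. Because $CZ=Z$, a vector $x=Va+Zb$ satisfies
$$x^T(I-C)x=a^T(I-V^TCV)a\ge\tfrac34\|a\|^2 .$$
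The largest Ritz value at step $j=2$ is therefore $1$, with Ritz space $\operatorname{colspan}Z$. As $l\ge k$, the columns of $X_2$ lie in $\mathcal E$.

For $j\ge3$, (4) and (5) give $\|AD_j\|\le\frac12+\frac32\cdot2\cdot\frac18<1$. If $X_{j-1}$ has columns in $\mathcal E$, the projected matrix at step $j$ is $\operatorname{diag}(I_k,D_j^TCD_j)$, so the subspace does not change. Thus the first pass ends in $\mathcal E$. In every later pass the Householder vectors lie in $\mathcal E$. Then $D_2$ has columns in $\mathcal E$ and $D_j=E_j$ for $j\ge3$, so the iterates remain in $\mathcal E$.

It remains to estimate the probability of (4). Write $V=\Xi(\Xi^T\Xi)^{-1/2}$ with $\Xi$ standard Gaussian. For a standard Gaussian $p\times k$ matrix with $p\ge k$, each of the events
$$\sigma_{\max}>\sqrt p+\sqrt k+x,\qquad \sigma_{\min}<\sqrt p-\sqrt k-x$$
has probability at most $e^{-x^2/2}$ [16, Theorem II.13]. For small $c$, we have $\sqrt{2l}+\sqrt k\le\sqrt n/(32\kappa)$. Hence, except with probability $e^{-n/(2048\kappa^2)}+fe^{-n/2048}$,
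$$\sigma_{\min}(\Xi)\ge\frac{\sqrt n}2,\qquad\|U^T\Xi\|\le\frac{\sqrt n}{16\kappa},\qquad\|F^T\Xi\|\le\frac{\sqrt n}{16}$$
for each $F\in\{[E_1\ E_2],E_3,\dots,E_f\}$. These inequalities imply (4), and $f\le n$ gives the stated probability. □

**Remark 1.** The residual vanishes after the first pass, so a residual test accepts the wrong subspace. The permitted order of $\kappa$ is the largest possible, since every pass gives $\hat\sigma_1\ge\max_j\|AD_j\|\ge\sigma_1/\sqrt f$.

## 4. A Family of Slowly Converging Problems

Theorem 1 uses an exactly invariant coordinate subspace. One might expect a perturbation of size $\epsilon$ to release the iteration after $O(\log(1/\epsilon))$ passes. This section shows that $\Omega(n\log(1/\epsilon))$ passes can be needed. Throughout the section, $k=l=1$ and the directions are given by (3).

### 4.1. The Test Matrices

Fix $g>0$ and integers $r\ge8g$ and $q\ge\max(q_0,g)$, where $q_0$ is a sufficiently large absolute constant. Put
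$$n=rq+2,\qquad\rho=g/q\le1 .$$
Divide the indices $3,\dots,n$ into $r$ consecutive groups of length $q$, and let $a(j)=\lceil(j-2)/q\rceil$ be the group containing $j$. The vectors
$$u=\sqrt{\frac2{rq}}\sum_{j=3}^n\sin\frac{2\pi(j-2)}q\,e_j,\qquad w_a=\frac1{\sqrt q}\sum_{a(j)=a}e_j\quad(1\le a\le r)$$
are orthonormal. Define
$$C_0=I+g\,uu^T-\sum_{a=1}^rw_aw_a^T=I-M^TJM,\tag{6}$$
where $M=[\sqrt g\,u\ \ w_1\ \cdots\ w_r]^T$ and $J=\operatorname{diag}(-1,I_r)$.

The eigenvalues of $C_0$ are $1+g$, $1$ and $0$. The dominant eigenvector is $u$. The unit vectors in $\ker M$, among them $e_1$ and $e_2$, are saddle points.

An *$\epsilon$-perturbed pass* is a pass whose $j$-th step uses $C_0+P_j$ in place of $C$, with $P_j$ symmetric and $\|P_j\|\le\epsilon$. The perturbations may depend on the step, the pass and the iterates. In particular, an exact pass on any $A$ with $\|A^TA-C_0\|\le\epsilon$ is of this kind. We write $v$ for the input of a pass and $x_2,\dots,x_n$ for its successive unit vectors.

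We will follow $Mx_j$ in a moving coordinate system. Let $\hat e_0,\dots,\hat e_r$ be the standard basis of $\mathbb R^{r+1}$. Let $B_a(\theta)$ act on coordinates $0$ and $a$ as
$$\begin{bmatrix}\cosh\theta&-\sinh\theta\\-\sinh\theta&\cosh\theta\end{bmatrix}$$
and fix the other coordinates. Then $B_a(\theta)^TJB_a(\theta)=J$. For $2\le j\le n$, define $\theta_j$ by
$$\tanh\theta_j=\sqrt{2g/r}\,\sin\frac{2\pi(j-2)}q\in[-\tfrac12,\tfrac12].$$
Set $L_2=I$, and for $j\ge3$ set
$$L_j=B_{a(j)}(\theta_j),\qquad b_j=\theta_j-\theta_{j-1},\qquad\beta_j=\sqrt q\cosh\theta_j .$$

The angle $\theta_j$ vanishes at $j=2$ and at the end of every group. Also, $Me_j=q^{-1/2}(\tanh\theta_j\,\hat e_0+\hat e_{a(j)})$ for $j\ge3$. Therefore $L_n=I$ and
$$L_j=B_{a(j)}(b_j)L_{j-1},\qquad\beta_jL_jMe_j=\hat e_{a(j)},\qquad\|L_j\|\le\sqrt3,\qquad\beta_j^2\le\tfrac43q.\tag{7}$$
The derivative of $\operatorname{artanh}$ is at most $\frac43$ on $[-\frac12,\frac12]$. Hence $|b_j|\le\frac{8\pi}{3q}\sqrt{2g/r}$, which gives
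$$|b_j|\le5/q,\qquad\sum_{j=3}^nb_j^2\le141\rho.\tag{8}$$

### 4.2. Growth During One Pass

We begin with the step along $D_2$. For a unit vector $x$, define
$$\psi(x)=\frac{\|Mx\|}{1+|e_1^Tx|}.$$

**Lemma 1.** *In an $\epsilon$-perturbed pass, $\psi(x_2)\le\psi(v)$. If $v^T(I-C_0)v\ge\frac13\|Mv\|^2$, then also $\|Mx_2\|^2\le6\epsilon$.*

*Proof.* Write $x_2=\cos\phi\,v+\sin\phi\,D_2$. By (3), $e_1^Tx_2=v_1\cos\phi-v_2\sin\phi$ and $Mx_2=\chi Mv$, where
$$\chi=\cos\phi-\frac{v_2\sin\phi}{1+v_1}=\frac{\cos\phi+e_1^Tx_2}{1+v_1}.$$
This proves the first claim.

The plane spanned by $v$ and $D_2$ contains the nonzero vector $e_2-v_2e_1/(1+v_1)$, which lies in $\ker M$. Comparing its Rayleigh quotient with that of the maximizer $x_2$ gives
$$1-\epsilon\le x_2^T(C_0+P_2)x_2\le1-\chi^2v^T(I-C_0)v+\epsilon\le1-\tfrac13\|Mx_2\|^2+\epsilon. \qquad\square$$

Each remaining step combines a small change of coordinates with an approximate projection. The next lemma shows that such a step increases lengths only at second order.

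**Lemma 2.** *There are constants $c_1\le\frac1{10}$ and $K_1$ such that the following holds. If $1\le a\le r$, $p=\hat e_a+\xi$, $\alpha=\|\xi\|+|b|\le c_1$ and $|\eta|\le\frac14$, then*
$$\left\|\Big(I-\frac{pp^TJ}{p^TJp+\eta}\Big)B_a(b)\right\|\le1+K_1\alpha^2 .$$

*Proof.* Both $p$ and $Jp$ are within $\alpha$ of $\hat e_a$. With respect to $\hat e_a^\perp\oplus\operatorname{span}(\hat e_a)$, the two factors have the block forms
$$\begin{bmatrix}I+O(\alpha^2)&O(\alpha)\\O(\alpha)&\frac\eta{1+\eta}+O(\alpha)\end{bmatrix},\qquad\begin{bmatrix}I+O(\alpha^2)&O(\alpha)\\O(\alpha)&1+O(\alpha^2)\end{bmatrix}.$$
The error terms are in the spectral norm, with absolute constants. Since $|\eta/(1+\eta)|\le\frac13$, for small $c_1$ the norms of the blocks of the product are bounded by the entries of
$$\begin{bmatrix}1+K\alpha^2&K\alpha\\K\alpha&\frac12\end{bmatrix}.$$
The inequality $2K\alpha xy\le2K^2\alpha^2x^2+\frac12y^2$ shows that this matrix has norm at most $1+(K+2K^2)\alpha^2$. □

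**Lemma 3.** *There are constants $c_2$ and $K_2$ such that the following holds. For an $\epsilon$-perturbed pass, let*
$$\mu=e^{K_2(\rho+q\|Mv\|^2)}\big(\|Mx_2\|+3n^{3/2}\epsilon\big).$$
*If $\sqrt q\,\|Mv\|\,\|v\|_\infty\le c_2$ and $\sqrt q\,\mu\le c_2$, then*
$$\|Mx_n\|\le\mu,\qquad|e_1^Tx_n|\ge|e_1^Tx_2|-K_2n\mu .$$

*Proof.* For $j\ge3$, choose signs so that $x_j=\cos\phi_j\,x_{j-1}+\sin\phi_j\,D_j$ with $\cos\phi_j\ge0$. Let $1+\delta_j$ be the Ritz value at this step, and set
$$m_j=L_jMx_j,\qquad p_j=\beta_jL_jMD_j,\qquad d_j=\frac{\sin\phi_j}{\beta_j},\qquad\eta_j=\beta_j^2\delta_j,$$
with $m_2=Mx_2$. Note that $x_j^TC_0x_j=1-m_j^TJm_j$.

By (3) and (7), $p_j=\hat e_{a(j)}+\xi_j$ with $\|\xi_j\|\le2\sqrt q\,|v_j|\,\|Mv\|$. Put $\alpha_j=\|\xi_j\|+|b_j|$. For small $c_2$ and large $q_0$, (8) gives
$$\alpha_j\le c_1,\qquad\sum_j\alpha_j^2\le282\rho+8q\|Mv\|^2.\tag{9}$$
In particular, $\|p_j\|\le1.1$ and $p_j^TJp_j\ge0.79$.

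Abbreviate $B_{a(j)}(b_j)$ by $\bar B_j$. From (7),
$$m_j=\cos\phi_j\,\bar B_jm_{j-1}+d_jp_j.\tag{10}$$
The Ritz condition $D_j^T(C_0+P_j)x_j=(1+\delta_j)\sin\phi_j$ is equivalent to $p_j^TJm_j+\eta_jd_j=\beta_jD_j^TP_jx_j$. Substituting (10) yields
$$(p_j^TJp_j+\eta_j)\,d_j=-\cos\phi_j\,p_j^TJ\bar B_jm_{j-1}+\beta_jD_j^TP_jx_j.\tag{11}$$

We prove by induction that
$$\|m_j\|\le\big(\|m_2\|+3(j-2)\sqrt q\,\epsilon\big)\prod_{i=3}^j(1+K_1\alpha_i^2).\tag{12}$$
By (9), the right side is at most $\mu$ when $K_2\ge282K_1$. The case $j=2$ is trivial. Assume (12) for $j-1$, and note that $q\mu^2\le c_2^2$ and $q\epsilon\le\mu\le c_2$.

We must first bound $\eta_j$. Comparing the maximizer $x_j$ with $x_{j-1}$ gives $\delta_j\ge-\mu^2-\epsilon$. Thus $\eta_j\ge-\frac14$ for small $c_2$, and the coefficient of $d_j$ in (11) is at least $\frac12$. Equations (11) and (10) now give
$$|d_j|\le K\mu,\qquad\|m_j\|\le K\mu,\tag{13}$$
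with $K$ independent of $c_2$ and $K_2$. Consequently $\delta_j\le K^2\mu^2+\epsilon$, and $\eta_j\le\frac14$ for small $c_2$.

We may therefore eliminate $d_j$ between (10) and (11) and apply Lemma 2. The term containing $P_j$ has norm at most $2\beta_j\epsilon\|p_j\|\le3\sqrt q\,\epsilon$, so
$$\|m_j\|\le(1+K_1\alpha_j^2)\|m_{j-1}\|+3\sqrt q\,\epsilon .$$
This proves (12). Since $m_n=Mx_n$, the first claim follows.

Finally, $x_n^Tx_2=\prod_j\cos\phi_j\ge1-\sum_j\sin^2\phi_j$. By (13),
$$\|x_n-x_2\|^2\le2\sum_j\beta_j^2d_j^2\le Knq\mu^2 .$$
This proves the second claim for large $K_2$. □

Define $\Psi(v)=\psi(v)+n^{3/2}\epsilon/\rho$. The preceding lemmas combine into a bound that can be iterated.

**Lemma 4.** *There are constants $c_3\le\frac12$ and $K_3$ such that, in an $\epsilon$-perturbed pass,*
$$\Psi(v)\le c_3\rho/n\quad\Longrightarrow\quad\Psi(x_n)\le e^{K_3\rho}\,\Psi(v).$$

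*Proof.* By Lemma 1, both $\|Mv\|$ and $\|Mx_2\|$ are at most $2c_3\rho/n$. Also $n^{3/2}\epsilon\le c_3\rho/n$. Hence $q\|Mv\|^2\le\rho$ and
$$\mu\le e^{2K_2\rho}\big(\|Mx_2\|+3n^{3/2}\epsilon\big)\le5e^{2K_2}c_3\rho/n .$$
For small $c_3$, Lemma 3 applies and $K_2n\mu\le\rho/2$. Since $1-\rho/2\ge e^{-\rho}$, we obtain $1+|e_1^Tx_n|\ge e^{-\rho}(1+|e_1^Tx_2|)$. Using Lemma 1 again,
$$\psi(x_n)\le e^{(2K_2+1)\rho}\big(\psi(v)+3n^{3/2}\epsilon\big).$$
Add $n^{3/2}\epsilon/\rho$ to both sides and use $1+3\rho\le e^{3\rho}$. The claim follows with $K_3=2K_2+4$. □

A vector satisfying the hypothesis of Lemma 4 has almost no dominant component. Indeed, $\sqrt g\,|u^Tv|\le\|Mv\|\le2\Psi(v)$ and $\sqrt g\le q$, so
$$\Psi(v)\le c_3\rho/n\quad\Longrightarrow\quad|u^Tv|\le\frac1n,\qquad v^TC_0v\le1+\frac g{n^2}.\tag{14}$$

### 4.3. Random Starting Vectors

Let $\mathcal V$ be the set of unit vectors satisfying
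$$v^T(I-C_0)v\ge\tfrac13\|Mv\|^2,\qquad q\|Mv\|^2\le6,\qquad\|v\|_\infty\le c_2/3.\tag{15}$$

**Theorem 2.** *Let $C_0$ be as in Section 4.1, and let $0<\epsilon\le\rho^2/n^3$. For every $v^{(0)}\in\mathcal V$ and every sequence of $\epsilon$-perturbed passes,*
$$|u^Tv^{(t)}|\le\frac1n\qquad\text{for all}\quad1\le t\le\frac c\rho\log\frac{\rho^2}{n^2\epsilon}.$$
*A uniformly random unit vector lies in $\mathcal V$ with probability at least $1-Ke^{-cr/(1+g)}$. If $r=1$ and $g=\frac18$, the probability exceeds $\frac12$.*

*Proof.* The assumption on $\epsilon$ gives $n^{3/2}\epsilon/\rho\le\sqrt\epsilon$. In the first pass, Lemma 1 gives $\|Mx_2\|\le\sqrt{6\epsilon}$. By (15), the quantity in Lemma 3 then satisfies $\mu\le K\sqrt\epsilon$. Thus $\sqrt q\,\mu\le K/n\le c_2$ for large $q_0$. The other hypothesis of Lemma 3 follows from (15). We conclude that $\Psi(v^{(1)})\le K\sqrt\epsilon$.

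By Lemma 4,
$$\Psi(v^{(t)})\le K\sqrt\epsilon\,e^{K_3\rho(t-1)}$$
as long as the right side is at most $c_3\rho/n$. Put $h=\log(\rho^2/(n^2\epsilon))\ge\log n$. The last condition reads $K_3\rho(t-1)\le h/2-\log(K/c_3)$. For large $q_0$ it holds whenever $t\le h/(4K_3\rho)$, and (14) gives the first claim.

For the probability, write $v=\zeta/\|\zeta\|$ with $\zeta$ standard Gaussian. Then $\zeta_0=u^T\zeta$ is standard Gaussian, and $Q=\sum_a(w_a^T\zeta)^2$ is an independent $\chi^2_r$ variable. The first condition in (15) is equivalent to $Q\ge2g\zeta_0^2$. All three conditions hold if
$$\frac r2\le Q\le2r,\qquad g\zeta_0^2\le\frac r4,\qquad\|\zeta\|^2\ge\frac n2,\qquad\|\zeta\|_\infty\le\frac{c_2\sqrt n}5 .$$
By the Gaussian and chi-squared tail bounds, these fail with total probability at most
$$Ke^{-cr}+2e^{-r/(8g)}+Kne^{-cn}\le Ke^{-cr/(1+g)}.$$

If $r=1$ and $g=\frac18$, the first condition in (15) has probability $\frac2\pi\arctan2>0.7$. The mean of $q\|Mv\|^2$ is less than $\frac98$, so the second fails with probability at most $\frac3{16}$. The third fails with probability less than $0.01$ for large $q_0$. □

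**Corollary 1.** *Consider Algorithm 1 with $k=l=1$, the directions (3) and a uniformly random start.*

*(a) For every sufficiently large $n$, there is a matrix $C_0$ with eigenvalues $\frac98,1,\dots,1,0$ for which the following holds with probability greater than $\frac12$. If $0<\epsilon\le n^{-5}/64$ and $\|A^TA-C_0\|\le\epsilon$, then $\hat\sigma_1^2\le1+n^{-2}$ after each of the first $cn\log(1/\epsilon)$ passes.*

*(b) Fix $g>0$ and $p\in(0,1)$. There are a constant $c'=c'(g,p)>0$ and, for infinitely many $n$, a matrix $C_0$ with leading eigenvalues $1+g$ and $1$, for which the following holds with probability at least $1-p$. If $0<\epsilon\le c'n^{-5}$ and $\|A^TA-C_0\|\le\epsilon$, then $\hat\sigma_1^2\le1+2g/n^2$ after each of the first $c'n\log(1/\epsilon)$ passes.*

*Proof.* In (a), take $r=1$ and $g=\frac18$. In (b), fix $r$ large in terms of $g$ and $p$. In both cases let $q$ grow, so that $gr/n\le\rho\le2gr/n$. Theorem 2 applies when $\epsilon\le(gr)^2n^{-5}$, and then
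$$\frac{\rho^2}{n^2\epsilon}\ge\frac{(gr)^2}{n^4\epsilon}\ge\Big(\frac{(gr)^2}\epsilon\Big)^{1/5}.$$
This gives the number of passes. During these passes, $\|Av^{(t)}\|^2\le1+g/n^2+\epsilon$, and $\epsilon\le\rho^2/n^3\le g/n^3$. □

**Remark 2.** The balls in Corollary 1 contain matrices with distinct singular values and no invariant coordinate subspace. Theorem 2 also allows a fresh perturbation at every step. Adding noise of norm at most $\epsilon$ to the projected matrices therefore cannot remove the delay.

## 5. Sharp Bounds on the Number of Passes

We return to general $k$. Section 5.1 bounds the number of passes needed to reach (1), for arbitrary orthogonal directions and block widths. Section 5.2 shows that the matrices of Section 4 attain the bound.

### 5.1. An Upper Bound for Arbitrary Directions

Put $\Delta=\sigma_k^2-\sigma_{k+1}^2$ and $s=\sigma_{k+1}^2-\sigma_n^2$, so that $g=\Delta/s$. Split the shifted matrix into its positive and negative parts:
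$$S=C-\sigma_{k+1}^2I=UGU^T-W^2 .$$
Here $U$ contains the $k$ dominant right singular vectors and $G\succeq\Delta I$ is diagonal. The matrix $W$ is symmetric, with $WU=0$ and $\|W\|^2=s$.

Consider a pass whose input satisfies $\hat\sigma_k>\sigma_{k+1}$. Every matrix $N_j=X_j^TSX_j$ is then positive definite. Since $Y_j=G^{1/2}U^TX_j$ satisfies $Y_j^TY_j\succeq N_j$, it is invertible. Define
$$Z_j=WX_jY_j^{-1},\qquad F_j=SX_jY_j^{-1}=UG^{1/2}-WZ_j,\qquad\tau_j=\operatorname{trace}G-\operatorname{trace}N_j .$$
The number $\tau_j$ is the left side of (1) at step $j$. For all $i$ and $j$,
$$X_i^TSX_j=Y_i^T(I-Z_i^TZ_j)Y_j.\tag{16}$$
Taking $i=j$ shows that $\|Z_j\|<1$ and $\|N_j^{1/2}Y_j^{-1}\|\le1$.

The matrices $Z_j$ thus trace a path in the unit ball. For $k=1$ this ball is the Klein model of hyperbolic space. We will show that a long path forces $\det N_j$ to grow, while a short path forces $\tau_j$ to fall. The determinant quotient used below is the one in Hua's inequality [17].

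**Lemma 5.** *For $2\le j\le f$,*
$$\|Z_j-Z_{j-1}\|_F^2\le\log\frac{\det N_j}{\det N_{j-1}},\qquad\|D_j^TF_j\|_F^2\le\tau_{j-1}-\tau_j.\tag{17}$$
*Moreover,*
$$\sum_{j=2}^f\|D_j^TF_1\|_F^2\ge\tau_1,\qquad\Delta\|Z_j\|_F^2\le\tau_j\quad(1\le j\le f).\tag{18}$$

*Proof.* Let $R=X_j^TX_{j-1}$. The Ritz conditions give
$$X_j^TSX_{j-1}=N_jR,\qquad D_j^TSX_j=D_j^TX_jN_j.\tag{19}$$
Write $Z=Z_j$ and $Z'=Z_{j-1}$. From (16), (19) and $\|R\|\le1$,
$$\frac{\det(I-Z^TZ')^2}{\det(I-Z^TZ)\det(I-Z'^TZ')}=\frac{\det N_j}{\det N_{j-1}}(\det R)^2\le\frac{\det N_j}{\det N_{j-1}}.$$
The logarithm of the left side equals
$$\sum_{p\ge1}\frac1p\operatorname{trace}\Big[(Z^TZ)^p+(Z'^TZ')^p-2(Z^TZ')^p\Big].$$
Hölder's inequality for Schatten norms bounds $|\operatorname{trace}(Z^TZ')^p|$ by the geometric mean of the other two traces. Every term is therefore non-negative. The first term is $\|Z-Z'\|_F^2$, which proves the first inequality in (17).

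By interlacing, the Ritz values of $S$ discarded at step $j$ are non-positive. Decomposing $X_{j-1}$ along the retained and discarded Ritz subspaces gives $N_{j-1}\preceq R^TN_jR$. Also $RR^T+X_j^TD_jD_j^TX_j=I$. Hence
$$\tau_{j-1}-\tau_j\ge\operatorname{trace}\big(N_j(I-RR^T)\big)=\|D_j^TX_jN_j^{1/2}\|_F^2 .$$
By (19), $D_j^TF_j=(D_j^TX_jN_j^{1/2})(N_j^{1/2}Y_j^{-1})$. The last factor has norm at most one, which proves the second inequality in (17).

Since $WU=0$, we have $\|F_1\|_F^2\ge\operatorname{trace}G$. Furthermore, $\|D_1^TF_1\|_F^2=\|N_1Y_1^{-1}\|_F^2\le\operatorname{trace}N_1$. Subtraction gives the first inequality in (18).

Finally, (16) gives
$$\tau_j=\operatorname{trace}\big((I-Z_j^TZ_j)(G-Y_jY_j^T)\big)+\operatorname{trace}(Z_j^TZ_jG).$$
The first term is non-negative because $Y_jY_j^T\preceq G$. The second is at least $\Delta\|Z_j\|_F^2$. □

**Lemma 6.** *Suppose that $s>0$. In a pass whose input satisfies $\hat\sigma_k>\sigma_{k+1}$, either $\tau_f\le\frac34\tau_1$, or*
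$$\log\frac{\det N_f}{\det N_1}\ge\frac{g(1+g)}{1604f}\cdot\frac{\tau_1}\Delta .$$

*Proof.* Let $\ell_j=\sum_{i=2}^j\|Z_i-Z_{i-1}\|_F$ and $\ell=\ell_f$. By (17) and the Cauchy–Schwarz inequality,
$$\ell^2\le f\log(\det N_f/\det N_1).\tag{20}$$

For a set of indices $\mathcal I$, put
$$\Omega(\mathcal I)^2=\sum_{j\in\mathcal I}\|D_j^TW(Z_j-Z_1)\|_F^2,$$
and write $\Omega=\Omega(\{1,\dots,f\})$. Since $F_1=F_j+W(Z_j-Z_1)$, the triangle inequality and Lemma 5 give
$$\sqrt{\tau_1}\le\sqrt{\tau_1-\tau_f}+\Omega.\tag{21}$$
Suppose that $\tau_f>\frac34\tau_1$. Then $\tau_1>0$ and $\Omega^2\ge\tau_1/4$.

We bound $\Omega$ in two ways. Orthogonality of $D$ gives $\sum_j\|D_j^TWB\|_F^2\le s\|B\|_F^2$ for every fixed $B$. On an interval of indices $[a,a']$, write $Z_j-Z_1$ as $Z_a-Z_1$ plus the increments up to $j$. Applying the triangle inequality to this sum gives
$$\Omega([a,a'])\le\sqrt s\,\big(\|Z_a-Z_1\|_F+\ell_{a'}-\ell_a\big).\tag{22}$$
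The whole interval yields $\Omega^2\le s\ell^2$, and therefore
$$4\ell^2\ge g\,\tau_1/\Delta.\tag{23}$$

Next let $b=2\sqrt{\tau_1/\Delta}$. By (18), $\|Z_a-Z_1\|_F\le b$ for every $a$. Split the indices into the intervals $\mathcal I_h=\{j:hb\le\ell_j<(h+1)b\}$. By (22), $\Omega(\mathcal I_0)^2\le s\min(b,\ell)^2\le sb\ell$. There are at most $\ell/b$ other nonempty intervals, and each contributes at most $4sb^2$. Thus $\Omega^2\le5sb\ell$, and therefore
$$1600\,\ell^2\ge g^2\tau_1/\Delta.\tag{24}$$
Add (23) and (24), and apply (20). □

**Theorem 3.** *Suppose that $\sigma_k>\sigma_{k+1}>\sigma_n$ and that initially $\hat\sigma_k>\sigma_{k+1}$. Let $g$ and $\Lambda$ be given by (2). Each pass may use any orthogonal matrix $D$ allowed by Algorithm 1, with at most $f$ blocks. Then (1) holds after at most*
$$K\Big(1+\frac f{g(1+g)}\Big)(1+\Lambda)\log(2k)$$
*passes.*

*Proof.* Let $\tau$ and $N$ refer to the current basis, and put
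$$\varphi_i=\log\frac{\sigma_i^2-\sigma_{k+1}^2}{\hat\sigma_i^2-\sigma_{k+1}^2}\in[0,\Lambda],\qquad\Phi=\sum_{i=1}^k\varphi_i=\log\frac{\det G}{\det N}.$$
Both $\tau$ and $\Phi$ are non-increasing. Initially $\tau\le ke^\Lambda\Delta$ and $\Phi\le k\Lambda$. Since $1-e^{-x}\ge x/(1+x)$ for $x\ge0$,
$$\frac\tau\Delta\ge\sum_{i=1}^k(1-e^{-\varphi_i})\ge\frac\Phi{1+\Lambda}.\tag{25}$$

We count the passes that begin with $\tau>\Delta/2$. At most $1+\log(2ke^\Lambda)/\log\frac43$ of them satisfy the first alternative of Lemma 6.

Put $T=1604f/(g(1+g))$. Each of the other passes reduces $\Phi$ by at least $\tau/(T\Delta)$. By (25), it multiplies $\Phi$ by at most $e^{-1/(T(1+\Lambda))}$. Hence $\Phi\le\Lambda$ after $\lceil T(1+\Lambda)\log k\rceil$ such passes. Each also reduces $\Phi$ by at least $1/(2T)$, so at most $2T\Lambda$ more can occur. Adding the three counts proves the theorem. □

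**Remark 3.** Theorem 1 shows that the hypothesis on the start cannot be weakened to $\hat\sigma_k\ge\sigma_{k+1}$. Inequality (21) also holds when $s=0$. In that case $\Omega=0$ and $\tau_f=0$, which recovers the one-pass exactness of [1, 7] for the starts considered here.

### 5.2. A Matching Lower Bound

For definiteness, we take the columns of each basis to be Ritz vectors, in decreasing order of their Ritz values.

**Theorem 4.** *Let $k,l\ge1$, $g>0$ and $f\ge K(1+g)^2$. There is a matrix with $n=k+(f-1)l$ columns and relative gap $g$ having the following property. For every $\Lambda$ sufficiently large in terms of $f$ and $g$, there is a start with $\hat\sigma_k>\sigma_{k+1}$ and this value of $\Lambda$, from which Algorithm 1 with Householder directions needs at least*
$$c\,\frac f{g(1+g)}\,\Lambda$$
*passes to reach (1).*

*Proof.* Take $r=\lceil8g\rceil$ and $q=\lfloor(f-2)/r\rfloor$. For large $K$, we have $q\ge\max(q_0,g)$ and $1/\rho\ge cf/(g(1+g))$. Let $C_0$ be the matrix (6), of order $n_0=rq+2\le f$.

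Construct $C$ as a direct sum. On the first $k-1$ coordinates it is diagonal, with strictly decreasing entries in $(1+g,1+2g)$. On coordinate $k$, followed by the first coordinates of blocks $2,\dots,n_0$, it equals $C_0$. It is zero elsewhere. Then $\sigma_k^2=1+g$, $\sigma_{k+1}^2=1$ and $\sigma_n=0$, so the relative gap is $g$.

Choose $0<y\le g/f^5$. In the coordinates of $C_0$, let $v=\sqrt{1-y^2}\,e_1+yu$. Start from the first $k-1$ coordinate vectors together with $v$. Then $\hat\sigma_k^2=1+gy^2$ and
$$\Lambda\le\log(2/y^2)\le3\log(1/y).$$
As $y$ varies, $\Lambda$ takes all sufficiently large values.

The first $k-1$ reflectors only change signs, and the last is the reflector defining (3). Each later block of $D$ consists of at most one of the vectors (3), together with coordinate vectors in $\ker C$. Every step therefore retains the first $k-1$ columns, and the last column follows the iteration of Section 4 with $\epsilon=0$.

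Initially $\Psi(v)\le\sqrt g\,y$. Since $g\ge f^5y$,
$$\frac{c_3\rho/n_0}{\Psi(v)}\ge\frac{c_3\sqrt g}{f^2y}\ge\frac{c_3\sqrt f}{\sqrt y}\ge y^{-1/2}.$$
By Lemma 4 and (14), $\hat\sigma_k^2\le1+g/n_0^2$ for all $t\le\log(1/y)/(2K_3\rho)$. Condition (1) fails during all these passes. □

**Remark 4.** Suppose that $\sigma_n=0$, and let $\kappa=\sigma_k/\sigma_{k+1}$. Then $g(1+g)=\kappa^2(\kappa^2-1)$. For fixed $k$, the worst-case coefficient of $\Lambda$ stays bounded as $f\to\infty$ exactly when $\kappa$ is at least of order $f^{1/4}$. By comparison, [1, Remark 2] anticipates that a ratio independent of $f$ suffices for its local estimate.

**Remark 5.** For $k=1$, the gradient-accelerated method [1, Algorithm 3] begins each iteration with an exact steepest ascent step. When $\hat\sigma_1>\sigma_2$, this step multiplies $(\sigma_1^2-\hat\sigma_1^2)/(\hat\sigma_1^2-\sigma_2^2)$ by at most $(1+2g)^{-2}$ [18]. The remaining steps cannot increase this quotient, so (1) holds after $\lceil\Lambda/(2\log(1+2g))\rceil$ iterations. For fixed $g$, one gradient direction therefore saves a factor of order $f$ on the examples of Theorem 4.

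## 6. Concluding Remarks

The local analysis of the Multipass IncSVD cannot be extended to a global guarantee comparable with that of the power method. With Householder directions, the first step can carry a random start to a saddle point, and the rest of the pass can make that saddle almost neutrally stable. Once $\hat\sigma_k>\sigma_{k+1}$, the worst-case time to escape is governed by $f/(g(1+g))$, in the range covered by Theorem 4. These results are consistent with [1, Theorem 2], which asserts only convergence to some pair of singular subspaces.

Several questions remain. The perturbation result was proved only for $k=l=1$, and we have not optimized its radius $n^{-5}$. We do not know whether the factor $\log(2k)$ in Theorem 3 is necessary. Finally, our constructions depend on the order of the columns. It would be useful to know whether a random permutation before each pass gives a polylogarithmic bound for a fixed gap.

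## References

[1] C. G. Baker, K. A. Gallivan and P. Van Dooren. Low-rank incremental methods for computing dominant singular subspaces. *Linear Algebra Appl.*, 436(8):2866–2888, 2012.

[2] A. Levy and M. Lindenbaum. Sequential Karhunen–Loeve basis extraction and its application to images. *IEEE Trans. Image Process.*, 9(8):1371–1374, 2000.

[3] M. Brand. Fast low-rank modifications of the thin singular value decomposition. *Linear Algebra Appl.*, 415(1):20–30, 2006.

[4] Y. Chahlaoui, K. Gallivan and P. Van Dooren. Recursive calculation of dominant singular subspaces. *SIAM J. Matrix Anal. Appl.*, 25(2):445–463, 2003.

[5] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 13(4):1094–1122, 1992.

[6] M. Ghashami, E. Liberty, J. M. Phillips and D. P. Woodruff. Frequent Directions: simple and deterministic matrix sketching. *SIAM J. Comput.*, 45(5):1762–1792, 2016.

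[7] H. Zha and Z. Zhang. Matrices with low-rank-plus-shift structure: partial SVD and latent semantic indexing. *SIAM J. Matrix Anal. Appl.*, 21(2):522–536, 2000.

[8] A. Ruhe. SOR-methods for the eigenvalue problem with large sparse matrices. *Math. Comp.*, 28:695–710, 1974.

[9] P. Oswald. On the convergence rate of SOR: a worst case estimate. *Computing*, 52:245–255, 1994.

[10] P. Oswald and W. Zhou. Random reordering in SOR-type methods. *Numer. Math.*, 135:1207–1220, 2017.

[11] R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130, 2016.

[12] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406, 2017.

[13] Y. Li, J. Lu and Z. Wang. Coordinate-wise descent methods for leading eigenvalue problem. arXiv:1806.05647, 2018.

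[14] Z. Chen, Y. Li and J. Lu. On the global convergence of randomized coordinate gradient descent for non-convex optimization. arXiv:2101.01323, version of December 2022.

[15] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. In *Advances in Neural Information Processing Systems 30*, 2017.

[16] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume I, pages 317–366. North-Holland, 2001.

[17] L.-K. Hua. Inequalities involving determinants. *Acta Math. Sinica*, 5:463–470, 1955.

[18] K. Neymeyr, E. Ovtchinnikov and M. Zhou. Convergence analysis of gradient iterations for the symmetric eigenvalue problem. *SIAM J. Matrix Anal. Appl.*, 32(2):443–456, 2011.
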